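# Exact Semidefinite Formulations for the Single-Unit Commitment Problem with Variable Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over $n$ time periods, the convex hull of the single-unit commitment problem (1UC) with ramping constraints has a formulation of size $O(n^3)$, obtained by gluing convex pieces along binary variables. We ask what happens when the pieces also share one continuous variable: the size of the unit, which scales its operating limits and its quadratic generation cost curve, and which has a convex quadratic cost of its own. For a unit that is initially off and has positive minimum output, we give an exact semidefinite formulation of size $n^{O(\log n)}$. It rests on a new composition theorem for series-parallel networks. We then show that this order cannot be improved: for every fixed such unit, the convex hull in the space that includes the arc variables of the Dynamic Programming graph has semidefinite extension complexity $n^{\Theta(\log n)}$. If the arc variables are projected out, the minimum up-time is fixed, and the ramp, start-up and shut-down limits are redundant, the complexity is polynomial for a fixed minimum down-time $\tau^-$, and is $n^{\Theta(\log \tau^-)}$ for $(\log_2 n)^5\le\tau^-\le n^{1/3}$. The semidefinite lower bounds use a recent theorem of Pelleriti and Pokutta.

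*Key words:* Unit Commitment problem, Unit Sizing, Ramp Constraints, Semidefinite Formulations, Extension Complexity

## 1. Introduction

The Unit Commitment (UC) problem schedules power generation units over a sequence of time periods. The quality of its continuous relaxations depends largely on how well each unit is described, which has motivated a long search for the convex hull of the single-unit problem (1UC). Bacci et al. (2024) obtained this hull for all the standard constraints of a thermal unit and convex generation costs. They represent a commitment as a path in a state-space graph, attach a convex dispatch problem to each ON arc, and glue the pieces by *1-sum composition*. The gluing is exact because each piece shares a single binary variable with the rest. The law of a binary variable is determined by its mean, so convex combinations chosen separately in the pieces can always be matched.

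Planning models do not have this structure. There the size of the unit is a decision, operating limits and part-load curves are proportional to it (e.g., Voll et al. 2013), and all the dispatch problems share one continuous variable. If the cost of size is linear, only the two extreme sizes matter and two copies of the known formulation suffice. A convex quadratic cost arises from increasing marginal investment costs, and also from the proximal term of methods such as progressive hedging (Rockafellar and Wets 1991). In this case the pieces have to agree on a whole probability distribution of sizes. We are not aware of any exact formulation smaller than the exponential one that enumerates the commitments.

In this work we determine the price of this one continuous variable. Throughout, the unit is initially off, has positive minimum output, and has a convex quadratic generation cost.

- We show that on a series-parallel network, one continuous variable shared by all the arcs, together with its square, is convexified exactly by a semidefinite program of polynomial size (Theorem 1).
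- We derive an exact formulation of size $n^{O(\log n)}$ for (1UC) with variable size and all the standard constraints (Theorem 2).
- We prove a matching lower bound for every fixed unit, when the arc variables are kept as in the models of Bacci et al. (2024). Without the arc variables we prove a lower bound for long minimum down-times, which is tight for units with redundant ramp, start-up and shut-down limits (Theorem 3 and Corollary 1).

Thus one quadratic term in one variable takes the size of an exact formulation from polynomial to quasi-polynomial, and no further.

The paper is organized as follows. Section 2 defines the problem and Section 3 reviews related work. Section 4 turns the state-space graph into a series-parallel network and decomposes its flows. Section 5 presents the formulation, Section 6 proves the lower bounds, and Section 7 draws some conclusions.

## 2. The Thermal Single-Unit Commitment Problem with Variable Size

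Let $T=\{1,\dots,n\}$. The unit of size one has the following data:

- output limits $0<l\le u$, and start-up and shut-down limits $\bar l,\bar u\in[l,u]$;
- ramp limits $\Delta^+,\Delta^-\ge0$;
- minimum up- and down-times $\tau^+,\tau^-\ge1$;
- generation cost $f(p)=ap^2+bp$, with $a\ge0$.

The unit is off before the horizon and may be started in any period. A *run* is a maximal interval $[h,k]$ of periods in which it is on. The feasible outputs during a run form the polytope

$$D^{hk}=\{\,p\in[l,u]^{k-h+1}:\ p_h\le\bar l,\ \ p_k\le\bar u,\ \ -\Delta^-\le p_{t+1}-p_t\le\Delta^+\ \ (h\le t<k)\,\}.$$

A run that reaches period $n$ may be exempted from the minimum up-time and the shut-down limit. In all cases $D^{hk}$ contains the constant vector $(l,\dots,l)$.

Feasible commitments are represented by the $s$–$d$ paths of the acyclic state-space graph $G$ of Bacci et al. (2024, Section 4). It has $2n+2$ nodes, an *ON arc* for each admissible run, and an *OFF arc* for each admissible off interval. We denote by $y$ the incidence vector of the path and by $x_t$ the on/off state at time $t$. Fixed costs and history-dependent start-up costs are linear in $y$.

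We now let the *size* $q$ vary in an interval $[q_0,q_1]$, with $0<q_0<q_1$. The output during a run $[h,k]$ must lie in $qD^{hk}$, and $p_t=0$ when the unit is off. Producing $p_t$ costs $qf(p_t/q)$. With epigraph variables

$$z\ \ge\sum_{t:\,x_t=1}q\,f(p_t/q),\qquad \zeta\ \ge\ q^2, \tag{1}$$

the total cost, including an investment cost $\pi q+\kappa q^2$ with $\kappa\ge0$, becomes linear. We call a feasible point $(y,x,p,q,z,\zeta)$ a *schedule*. We denote by $C^{arc}$ the convex hull of the schedules, and by $C^{nat}$ its projection onto $(x,p,q,z,\zeta)$.

For a given commitment and given ratios $p_t/q$, the outputs and the generation cost are linear in $q$. Hence, if $\zeta$ is dropped, every schedule is a convex combination of schedules of sizes $q_0$ and $q_1$. The hull is then described by two copies of the formulation of Bacci et al. (2024), with total size $O(n^3)$. The whole difficulty lies in the inequality $\zeta\ge q^2$.

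A *semidefinite formulation* of a convex set $C$ expresses it as an affine image of the solution set of some linear equations and one block-diagonal linear matrix inequality. Its *size* is the order of the matrix, so that a linear inequality counts as one. The minimum size is the *semidefinite extension complexity* $\operatorname{sxc}(C)$. It does not increase under affine images or intersections with affine subspaces.

## 3. Literature review of convex hull descriptions

For a unit of fixed size, the minimum up- and down-time constraints were convexified by Lee et al. (2004) and Rajan and Takriti (2005). Formulations with ramping that are exact for piecewise linear costs were given by Knueven et al. (2018) and Guan et al. (2018). Bacci et al. (2024) covered general convex costs by combining the Dynamic Programming algorithm of Frangioni and Gentile (2006b) with the perspective reformulation of Frangioni and Gentile (2006a).

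Products of a continuous variable with the points of a polytope can be convexified by disjunctive programming (Balas 1998, Davarnia et al. 2017). When the square of the variable is also present, the same approach needs one disjunct for each vertex. Dey and Khajavirad (2025) obtain second-order cone descriptions of box-constrained quadratic sets in which no two squared variables interact, but their size grows exponentially with the number of neighbours of a squared variable. The relaxation that we use combines two standard ingredients, Shor's semidefinite constraint and the products of constraints of Sherali and Adams (1990); see Anstreicher (2009). Our contribution is its exactness on series-parallel networks. The proof uses the greedy path decomposition, whose optimality on these networks was shown by Bein et al. (1985).

For a given objective, our problem is a parametric shortest path problem in $q$. In a graph with $N$ nodes, the optimal value of such a problem has $N^{O(\log N)}$ pieces (Gusfield 1980), which yields quasi-polynomial algorithms (Nikolova et al. 2006). The bound is attained (Carstensen 1983, Mulmuley and Shah 2001), even in planar graphs (Gajjar and Radhakrishnan 2019). Neither fact settles the size of formulations. The list of candidate paths depends on the objective, whereas a formulation must serve all objectives. Conversely, a function with many pieces can have a small extended formulation. We do, however, borrow the halving recursion from the upper bound and the three-copy recursion from the lower bounds.

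## 4. The state-space graph and its series-parallel unfolding

A network is *series-parallel* if it is a single arc, or if it is obtained from two series-parallel networks by identifying the sink of the first with the source of the second, or by identifying the two sources and the two sinks.

All paths below go from the source to the sink. We write $\chi^S$ for the incidence vector of a set $S$ of arcs, and $\beta(S)=\sum_{e\in S}\beta_e$. A *flow* is a nonnegative arc vector $y$ that is conserved at the inner nodes, and $|y|$ is its value.

An *unfolding* of an acyclic graph $G$ is a series-parallel network $H$ in which each arc is either a dummy or a copy of an arc of $G$. We require that the linear map $\Phi$ that adds up the copies of each arc sends the set of paths of $H$ onto the set of paths of $G$.

**Lemma 1.** *A simple acyclic graph with $N$ nodes has an unfolding with at most $(2N)^{\lceil\log_2N\rceil}$ arcs. If it is layered, with $n$ layers of arcs and at most $w$ nodes in each layer, it has an unfolding with at most $(2w)^{\lceil\log_2 n\rceil}$ arcs.*

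*Proof.* Let $H_0(i,j)$ be a copy of the arc $(i,j)$ if this exists, a dummy arc if $i=j$, and undefined otherwise. Let $H_{r+1}(i,j)$ be the parallel composition, over all nodes $v$ for which both terms are defined, of $H_r(i,v)$ and $H_r(v,j)$ in series. By induction, $H_r(i,j)$ has at most $(2N)^r$ arcs and represents exactly the $i$–$j$ paths with at most $2^r$ arcs. Take $r=\lceil\log_2N\rceil$.

In the layered case, split each pair $(i,j)$ at a middle layer, so that $v$ has at most $w$ choices. □

We call a set $S$ of arcs a *partial cut* if no path contains two of its arcs. Decomposing a flow into paths shows that $y(S)\le|y|$ for every flow $y$ and partial cut $S$.

The next lemma writes a weight vector as a superposition of partial cuts that behave like level sets along one path decomposition of a given flow.

**Lemma 2.** *Let $y$ be a flow in a series-parallel network and let $\beta\ge0$ be arc weights. There exist a decomposition $y=\sum_P\lambda_P\chi^P$ with $\lambda\ge0$, and a family of partial cuts $(S_t)_{t\ge0}$ that changes finitely many times and is eventually empty, such that*

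$$\beta=\int_0^\infty\chi^{S_t}\,dt,\qquad y(S_t)=\sum_{P:\,\beta(P)>t}\lambda_P\quad\text{for all }t\ge0. \tag{2}$$

*Proof.* We use induction on the construction of the network. For a single arc $e$, take $S_t=\{e\}$ for $t<\beta_e$ and $S_t=\emptyset$ afterwards. For a parallel composition, take the union of the two decompositions and $S_t=S^1_t\cup S^2_t$.

In a series composition, both parts carry the same flow value $V$. For $i=1,2$, sort the paths of the $i$-th decomposition by nonincreasing weight. Lay them along $[0,V)$, each on a half-open interval whose length is its multiplier, and let $P_i(v)$ be the path at position $v$. The second identity in (2) then says that, for $v\in[0,V)$,

$$y(S^i_t)>v\iff t<\beta(P_i(v)). \tag{3}$$

Let $P(v)$ be the concatenation of $P_1(v)$ and $P_2(v)$, and let $\lambda_P$ be the measure of $\{v:P(v)=P\}$. This is a decomposition of $y$.

Each of the two families consists of finitely many nonempty sets, each held for a finite length of time. All these sets are partial cuts of the composed network. Pool them, keep their lengths, and lay them on half-open intervals along $[0,\infty)$ in nonincreasing order of $y(S)$, followed by the empty set. The resulting family satisfies the first identity in (2).

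By (3), the sets with $y(S)>v$ have total length $\beta(P_1(v))+\beta(P_2(v))=\beta(P(v))$, and they come first. Therefore $y(S_t)>v$ if and only if $t<\beta(P(v))$. Since $y(S_t)\le V$, integrating over $v\in[0,V)$ gives the second identity. □

## 5. The convex hull for the thermal unit of variable size

We first isolate the interaction between the path and the shared variable, which we normalize to $[0,1]$.

**Definition 1.** For an acyclic network $H$ with arc set $E$, let

$$X(H)=\{\,(\chi^P,\ \theta\chi^P,\ \xi)\ :\ P\text{ a path of }H,\ \ \theta\in[0,1],\ \ \xi\ge\theta^2\,\}.$$

The following theorem plays, for a continuous shared variable, the role that the 1-sum lemma plays for a binary one.

**Theorem 1.** *If $H$ is series-parallel, then $\operatorname{conv}X(H)$ is the projection onto $(y,\eta,\xi)$ of the system*

$$y\text{ and }\eta\text{ are flows},\qquad |y|=1,\qquad \eta\le y, \tag{4}$$

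$$Y=Y^\top\in\mathbb R^{E\times E},\qquad\text{column $e$ of $Y$ is a flow of value }y_e\quad(e\in E), \tag{5}$$

$$\begin{pmatrix}\xi&\eta^\top\\ \eta&Y\end{pmatrix}\succeq0. \tag{6}$$

*In particular, $\operatorname{sxc}(\operatorname{conv}X(H))=O(|E|^2)$.*

*Proof.* Each point of $X(H)$ satisfies the system with $Y=\chi^P(\chi^P)^\top$. This gives one inclusion.

The set $\operatorname{conv}X(H)$ is the sum of a compact set and a ray, so it is closed. For the other inclusion it therefore suffices to show that no solution of (4)–(6) goes below the minimum over $X(H)$ of a linear function that is bounded below on $X(H)$. In such a function the coefficient of $\xi$ is nonnegative. The case of a zero coefficient follows from the positive case by a limit, because $\xi\ge0$ on $X(H)$. We can thus assume that the function is $\gamma y-2\beta\eta+\xi$, with $\gamma,\beta\in\mathbb R^E$.

Fix a solution $(y,\eta,\xi,Y)$. Add to $\beta$ the differences of node potentials that increase quickly along a topological order. This gives weights $\beta'\ge0$ and a constant $M\ge0$ with $\beta'(P)=\beta(P)+M$ for every path. Apply Lemma 2 to $y$ and $\beta'$, and shift the index $t$ by $M$. We obtain multipliers $\lambda_P$ that sum to one and partial cuts $S_t$, $t\ge-M$, with

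$$\beta'=\int_{-M}^\infty\chi^{S_t}\,dt,\qquad y(S_t)=\sum_{P:\,\beta(P)>t}\lambda_P. \tag{7}$$

Define

$$\hat\beta=\int_0^1\chi^{S_t}\,dt,\qquad \theta_P=\min\{1,\max\{0,\beta(P)\}\}.$$

We have $\beta\eta=\beta'\eta-M|\eta|$. Using $\eta(S_t)\le|\eta|$ for $t<0$ and $\eta(S_t)\le y(S_t)$ for $t>1$, we get

$$\beta\eta\ \le\ \hat\beta\eta+\int_1^\infty y(S_t)\,dt\ =\ \hat\beta\eta+\sum_P\lambda_P\,(\beta(P)-1)^+. \tag{8}$$

Next, let $S$ and $S'$ be partial cuts. By (5), $\sum_{e\in S}Y_{ee'}\le y_{e'}$ for every arc $e'$. Summing over $e'\in S'$ and using the symmetry of $Y$ yields

$$(\chi^S)^\top Y\chi^{S'}\le\min\{y(S),y(S')\}.$$

Together with (7), this gives

$$\hat\beta^\top Y\hat\beta\ \le\ \int_0^1\!\!\int_0^1\ \sum_{P:\,\beta(P)>\max\{t,t'\}}\lambda_P\ dt\,dt'\ =\ \sum_P\lambda_P\theta_P^2. \tag{9}$$

Finally, evaluating (6) at the vector $(1,-\hat\beta)$ gives $\xi-2\hat\beta\eta\ge-\hat\beta^\top Y\hat\beta$. Combining this with (8) and (9),

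$$\gamma y-2\beta\eta+\xi\ \ge\ \sum_P\lambda_P\big[\gamma(P)-\theta_P^2-2(\beta(P)-1)^+\big]\ =\ \sum_P\lambda_P\big[\gamma(P)-2\beta(P)\theta_P+\theta_P^2\big].$$

The last equality is checked separately for $\beta(P)<0$, $0\le\beta(P)\le1$ and $\beta(P)>1$. Each bracket on the right is the value of the function at a point of $X(H)$, and the claim follows. □

We can now attach the dispatch problems. Let $H$ be the unfolding of the state-space graph given by Lemma 1, and put $\delta=q_1-q_0$. We introduce a vector $\omega$ that stands for the product $qy$, and we consider the formulation

$$\begin{aligned}
&(\hat y,\hat\eta,\xi,Y)\text{ satisfies (4)–(6) on }H,\\
&y=\Phi\hat y,\qquad \omega=q_0y+\delta\,\Phi\hat\eta,\\
&q=q_0+\delta|\hat\eta|,\qquad \zeta=q_0^2+2q_0\delta|\hat\eta|+\delta^2\xi,\\
&p^{hk}\in\omega^{hk}D^{hk},\qquad z^{hk}_t\ge\omega^{hk}f(p^{hk}_t/\omega^{hk})\qquad\text{for each ON arc }(h,k)\text{ and }t\in[h,k],\\
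&x_t=\sum_{(h,k):\,h\le t\le k}y^{hk},\qquad p_t=\sum_{(h,k):\,h\le t\le k}p_t^{hk},\qquad z\ge\sum_{(h,k)}\sum_{t=h}^kz_t^{hk}.
\end{aligned}\tag{10}$$

The fourth line is the perspective reformulation used by Bacci et al. (2024), with $\omega$ in place of $y$. If $\omega^{hk}=0$, it reads $p^{hk}=0$ and $z_t^{hk}\ge0$. Each perspective inequality is a semidefinite block of order two.

**Theorem 2.** *Formulation (10) describes $C^{arc}$. Hence*

$$\operatorname{sxc}(C^{nat})\le\operatorname{sxc}(C^{arc})\le n^{2\log_2n+O(1)}.$$

*If moreover $\Delta^+,\Delta^-\ge u-l$ and $\bar l=\bar u=u$, then $\operatorname{sxc}(C^{nat})\le n^{O(\log(\tau^++\tau^-))}$.*

*Proof.* Every schedule extends to a solution of (10), and (10) is convex.

Conversely, take a solution of (10). By Theorem 1 and the definition of an unfolding, $(y,\omega,q,\zeta)$ is a convex combination, with multipliers $\lambda_i>0$, of points $(y^i,q^iy^i,q^i,\zeta^i)$. Here $y^i$ is a path of $G$, $q^i\in[q_0,q_1]$ and $\zeta^i\ge(q^i)^2$.

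If some $y^i$ uses the ON arc $(h,k)$, then $\omega^{hk}>0$ and $\bar p^{hk}=p^{hk}/\omega^{hk}$ belongs to $D^{hk}$. Complete the $i$-th point to a schedule by producing $q^i\bar p^{hk}$ on each of its runs. Since $\sum_i\lambda_iq^i(y^i)^{hk}=\omega^{hk}$, the average output on the arc $(h,k)$ is $p^{hk}$, and the average cost is $\sum_t\omega^{hk}f(p_t^{hk}/\omega^{hk})$. On the unused ON arcs we have $\omega^{hk}=0$, hence $p^{hk}=0$. Any surplus in $z$ can be added to each of the schedules. Thus the solution projects into $C^{arc}$.

The size is $O(|E|^2+n^3)$, and $|E|\le n^{\log_2n+O(1)}$ by Lemma 1.

Under the additional assumptions, the outputs of different periods are not linked. We then replace $G$ by the layered graph whose nodes record the state after each period and the time spent in that state, capped at $\tau^+$ or $\tau^-$. It has at most $\tau^++\tau^-$ nodes per layer. Each arc that enters an on-node carries the one-period dispatch set $[l,u]$. The same proof applies, with the second bound of Lemma 1. □

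We remark that unfoldings placed in series form a series-parallel network. Hence $m$ separate days or scenarios that share the same size variable have an exact formulation of size $m^2n^{O(\log n)}$.

## 6. Lower bounds on the size of exact formulations

Following the strategy of Fiorini et al. (2015), we exhibit a face that projects onto the correlation polytope

$$\operatorname{COR}(\nu)=\operatorname{conv}\{\sigma\sigma^\top:\sigma\in\{0,1\}^\nu\}.$$

We use the following result.

**Proposition 1** (Pelleriti and Pokutta 2026, Main Theorem 4). *There is a constant $c_0>0$ such that, for every sufficiently large $\nu$, the stable set polytope of some graph on $\nu$ vertices has semidefinite extension complexity at least $e^{c_0\nu}$.*

The stable set polytope is the projection onto the diagonal of the face of $\operatorname{COR}(\nu)$ on which the entries indexed by edges vanish. Therefore $\operatorname{sxc}(\operatorname{COR}(\nu))\ge e^{c_0\nu}$.

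For second-order cone formulations one can use instead Theorem 1 of Fawzi and Parrilo (2013), by which $\operatorname{COR}(\nu)$ needs at least $7^{-1/2}(9/7)^{\nu/2}$ semidefinite blocks of order two. For these formulations, the bounds below do not depend on Proposition 1.

### 6.1. A quadratic function with many zeros

To obtain a face, it is not enough that many paths are optimal for different values of the size. They must be optimal *simultaneously* once the quadratic cost is added. We arrange this with a three-copy recursion modelled on those of Carstensen (1983) and Mulmuley and Shah (2001), with weights chosen so that the squares complete exactly.

Fix positive integers $K$ and $W$, and put $B=100W$ and $\varepsilon_i=B^{K-i}$ for $0\le i\le K$. We index the entries of a vector $m\in\{0,\dots,W\}^{3^i}$ by the words $w\in\{0,1,2\}^i$, in lexicographic order with $w_i$ as the most significant letter. For $i\ge1$ we write $m=(m^0,m^1,m^2)$, where $m^j$ collects the entries with $w_i=j$.

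**Definition 2.** The vector $m$ is *consistent*, with *base* $g$ and *digits* $c_1,\dots,c_i$, if

$$m_w=g+\sum_{j:\,w_j=1}c_j\qquad\text{for all }w.$$

The first and last entries of a consistent vector both equal $g$, and its digits are integers with $|c_j|\le W$.

Define $F_0(m,\theta;\mu)=\theta^2+\mu m\theta$ and, for $i\ge1$,

$$F_i(m,\theta;\mu)=\frac13\sum_{j=0}^2F_{i-1}(m^j,\theta;\mu_j)+\frac{\varepsilon_i^2}{2}(c^2+c'^2)-\mu\,\varepsilon_i\operatorname{last}(m^0)\,c, \tag{11}$$

where

$$c=\operatorname{first}(m^1)-\operatorname{last}(m^0),\qquad c'=\operatorname{last}(m^1)-\operatorname{first}(m^2),$$

$$\mu_0=3\mu+3\varepsilon_i,\qquad\mu_1=-6\varepsilon_i,\qquad\mu_2=3\varepsilon_i.$$

Put $L=3^K$ and $F(m,\theta)=F_K(m,\theta;0)$, and number the entries of $m$ as $m_1,\dots,m_L$.

**Lemma 3.** *(i) There are real coefficients $\alpha_r,\beta_r$ and $\kappa_r>0$ such that*

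$$F(m,\theta)=\theta^2+\sum_{r=1}^L(\alpha_rm_r^2+\beta_rm_r\theta)-\sum_{r=1}^{L-1}\kappa_rm_rm_{r+1}.$$

*(ii) If $m\in\{0,\dots,W\}^L$ is consistent with digits $c_1,\dots,c_K$, then $F(m,\theta)=(\theta-\sum_jc_j\varepsilon_j)^2$. Otherwise $F(m,\theta)\ge1/5$ for all real $\theta$.*

The proof is a computation by induction, which we defer to Appendix A.

### 6.2. The embedding

**Theorem 3.** *Fix $\tau^+$. For all sufficiently large $n$ and every unit with $(\log_2n)^5\le\tau^-\le n^{1/3}$, a face of $C^{nat}$ maps linearly onto $\operatorname{COR}(\nu)$ with $\nu=\Omega(\log n\,\log\tau^-)$. Consequently,*

$$\operatorname{sxc}(C^{nat})\ge n^{\Omega(\log\tau^-)}.$$

*The constants depend only on $\tau^+$.*

*Proof.* We proceed in four steps.

*Step 1: parameters.* Put $\ell=\tau^+$ and

$$\tau=\Big\lceil\frac{\tau^-+\ell}{\ell+1}\Big\rceil,\quad K=\Big\lfloor\frac{\log_3n}{4}\Big\rfloor,\quad J=\Big\lfloor\frac{\log_2\tau^-}{20}\Big\rfloor,\quad R=K2^J,\quad W=3KR^3.$$

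Then $W=3K^42^{3J}\le3(\tau^-)^{19/20}$ and $\tau^-/(\ell+1)\le\tau\le n^{1/3}$. Hence, for large $n$,

$$2(W+1)\le\tau,\qquad(\ell+1)L\tau^2\le n. \tag{12}$$

For $i=1,\dots,K$, let

$$I_i=\{\,j+2Rj^2:\ (i-1)2^J<j\le i2^J\,\},$$

and identify the $2^J$ elements of $I_i$ with the strings of $J$ bits. These numbers are at most $3R^3$, so any sum of at most $K$ of them is at most $W$.

A sum of elements from two different sets $I_i$ determines both summands. Indeed, its remainder modulo $2R$ is $j+j'$ and its quotient is $j^2+j'^2$.

We give each position $r\in\{1,\dots,L\}$ a list $M_r$ of admissible values. The list is $\{0\}$ for the all-zero word. It is $I_i$ for the word with a 1 in position $i$ and zeros elsewhere. It is $\{0,\dots,W\}$ for all other words. The consistent vectors that respect the lists are exactly those with base $0$ and digits in $I_1\times\dots\times I_K$.

*Step 2: nondecreasing sequences.* Define the *levels*

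$$\langle r,v\rangle=(r-1)(W+1)+v+1,\qquad1\le r\le L,\quad0\le v\le W.$$

We take $L$ *main layers*, and between the main layers $r$ and $r+1$ we insert the *auxiliary layers* $(r,1),\dots,(r,W)$. There are $\Lambda=L+(L-1)W$ layers in all. With $\kappa_L=0$, the allowed levels and their costs are as follows.

| Layer | Allowed level | Cost |
|---|---|---|
| main $r$ | $\langle r,v\rangle$ with $v\in M_r$ | $\alpha_rv^2+\beta_rv\theta-\kappa_rWv$ |
| auxiliary $(r,i)$ | $\langle r,v\rangle$ with $0\le v\le W$ | $\kappa_rv$ |
| auxiliary $(r,i)$ | $\langle r+1,v\rangle$ with $W-i<v\le W$ | $0$ |

A *selection* chooses one allowed level in each layer so that the levels are nondecreasing. Let $\langle r,m_r\rangle$ be its level in the main layer $r$.

In the layers $(r,i)$ with $i\le W-m_{r+1}$, all the allowed levels $\langle r+1,v\rangle$ exceed $\langle r+1,m_{r+1}\rangle$. Each of these layers must therefore use a level $\langle r,v\rangle$ with $v\ge m_r$. The auxiliary layers between $r$ and $r+1$ thus cost at least $\kappa_rm_r(W-m_{r+1})$. This value is attained by choosing $\langle r,m_r\rangle$ for $i\le W-m_{r+1}$ and $\langle r+1,m_{r+1}\rangle$ afterwards.

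By Lemma 3(i), for every $m$ that respects the lists, the cheapest selection with these main levels costs $F(m,\theta)-\theta^2$.

*Step 3: selections as commitments.* Let *slot* $j$ consist of the $\ell$ periods

$$(j-1)(\ell+1)+1,\ \dots,\ j(\ell+1)-1.$$

To an allowed level $e$ of the $\lambda$-th layer we assign the slot $(\lambda-1)\tau+e$. These slot numbers are at most $L\tau^2$, so by (12) they fit in the horizon and do not contain period $n$.

The allowed levels of a layer lie among the $2(W+1)\le\tau$ consecutive integers that start at $\langle r,0\rangle$, where $r$ is nondecreasing along the layers. Thus the slots of each layer lie in a window of $\tau$ consecutive slots, and the windows are disjoint and in the order of the layers.

Pass to the face of $C^{nat}$ on which $x_t=0$ for every period outside the assigned slots. Here and below, each face is the convex hull of the (projected) schedules that it contains.

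On this face, the minimum up-time forces every run to fill exactly one slot. The minimum down-time holds if and only if any two used slots have numbers that differ by at least $\tau$. Hence at most one slot per layer is used, and $\sum_tx_t\le\ell\Lambda$ is valid. Pass to the face on which equality holds. Its commitments use one slot in each layer, and the spacing condition says precisely that the levels are nondecreasing. So they are exactly the selections.

On this face the inequality $\sum_tp_t\ge l\,\ell\Lambda\,q$ is linear and valid. Pass to the face on which it is tight, where $p_t=l\,q\,x_t$ for all $t$. These outputs are feasible for every selection and every size, whatever the ramp limits.

*Step 4: the correlation polytope.* Put $\theta=B^K(q-q_0)/\delta$, which ranges over $[0,B^K]$. On the current face, the quantities

$$\theta x_t=\frac{B^K}{\delta}\Big(\frac{p_t}{l}-q_0x_t\Big),\qquad\xi=\frac{B^{2K}}{\delta^2}\big(\zeta-2q_0q+q_0^2\big)$$

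are affine functions of the coordinates. Moreover $\xi\ge\theta^2$, with equality when $\zeta=q^2$.

Let $\Psi$ be $\xi$ plus the cost of the selection. It is an affine function of the coordinates as well. By Step 2 and Lemma 3(ii), every schedule on the face satisfies

$$\Psi\ge F(m,\theta)\ge0.$$

Pass to the face $\Psi=0$. All its schedules have a consistent vector $m$, with base $0$ and digits in $I_1\times\dots\times I_K$. Every such choice of digits occurs: take the cheapest selection, $\theta=\sum_jc_j\varepsilon_j\in[0,B^K]$ and $\zeta=q^2$.

The digits encode an arbitrary string $\sigma$ of $\nu=KJ$ bits. The product of two bits of the same digit $c_i$ is a function of an entry of $m$ equal to $c_i$. By Step 1, the product of a bit of $c_i$ and a bit of $c_{i'}$, with $i\ne i'$, is a function of an entry of $m$ equal to $c_i+c_{i'}$. Any function of one entry $m_r$ is a linear combination of the indicators of the slots of the main layer $r$.

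Thus $\sigma\sigma^\top$ is a linear function of $x$ on the face, and the image of the face is $\operatorname{COR}(KJ)$. Proposition 1 completes the proof. □

**Corollary 1.** *(i) For every fixed unit as in Section 2,*

$$\operatorname{sxc}(C^{arc})=n^{\Theta(\log n)}.$$

*(ii) If $\tau^+$ is fixed, $\Delta^+,\Delta^-\ge u-l$, $\bar l=\bar u=u$ and $(\log_2n)^5\le\tau^-\le n^{1/3}$, then*

$$\operatorname{sxc}(C^{nat})=n^{\Theta(\log\tau^-)}.$$

*Proof.* The upper bounds are those of Theorem 2, and the lower bound in (ii) is Theorem 3.

For (i), set to zero the variables of all OFF arcs that separate two runs by fewer than $\lfloor n^{1/3}\rfloor$ periods. For large $n$, this face of $C^{arc}$ projects onto the set $C^{nat}$ of the same unit with minimum down-time $\lfloor n^{1/3}\rfloor$. Theorem 3 applies to that set. □

## 7. Conclusions

We have extended the exact description of (1UC) to a unit whose size is a continuous decision with a convex quadratic cost. One linear matrix inequality handles the shared variable on a series-parallel network, and unfolding the state-space graph reduces the general case to this one. The resulting size is quasi-polynomial. When the arc variables are kept, no semidefinite formulation improves on it beyond the constant in the exponent.

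These results concern formulations that are exact for all linear objectives, and we make no computational claim for (10). Approximation is much cheaper. Restricting $q$ to $m+1$ equally spaced values takes $m+1$ copies of the formulation of Bacci et al. (2024). By the linearity in $q$ noted in Section 2, this raises the optimal cost by at most $\kappa\delta^2/(4m^2)$.

Two questions remain open. The first is whether $C^{nat}$ has a formulation of polynomial size for a fixed unit with binding ramp limits; our bounds do not decide this. The second concerns a shared variable that does not act by scaling, such as a peak output charge combined with quadratic generation costs. The arc costs are then nonlinear in the shared variable, and Theorem 1 does not apply directly.

## Appendix A: Proof of Lemma 3

We first bound the parameter $\mu$. If $|\mu|\le7\varepsilon_i/B$, then the parameters in (11) satisfy $|\mu_j|\le7\varepsilon_i=7\varepsilon_{i-1}/B$. Since the recursion starts from $\mu=0$, the bound $|\mu|\le7\varepsilon_i/B$ holds at every call of $F_i$.

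*Part (i).* The coefficient of $\theta^2$ is one, because (11) averages three terms. Products of two different entries of $m$ come only from the terms in $c$ and $c'$, and each pair of consecutive entries occurs in exactly one call. Its coefficient is a positive multiple of $-(\varepsilon_i^2+\mu\varepsilon_i)$ or of $-\varepsilon_i^2$. Both are negative, since $|\mu|<\varepsilon_i$.

*Part (ii).* We prove the following two statements by induction on $i$, for $|\mu|\le7\varepsilon_i/B$ and all real $\theta$.

- (a) If $m$ is consistent with base $g$ and digits $c_1,\dots,c_i$, then $F_i=\rho^2+\mu g\rho$, where $\rho=\theta-\sum_{j\le i}c_j\varepsilon_j$.
- (b) If $m$ is not consistent, then $F_i\ge\varepsilon_i^2/5$.

Part (ii) is the case $i=K$, $\mu=0$. For $i=0$, every $m$ is consistent and (a) is the definition.

Let $i\ge1$ and write $\varepsilon=\varepsilon_i$. If $m^j$ is consistent, with base $g_j$ and residual $\rho_j$, then (a) gives

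$$F_{i-1}(m^j,\theta;\mu_j)\ \ge\ \Big(\rho_j+\frac{\mu_jg_j}{2}\Big)^2-13W^2\varepsilon^2. \tag{13}$$

The last term of (11) is at least $-7W^2\varepsilon^2/B\ge-W^2\varepsilon^2$. We distinguish three cases.

*Case 1: some $m^j$ is not consistent.* Then $m$ is not consistent. By (b) and (13),

$$F_i\ \ge\ \frac{B^2\varepsilon^2}{15}-14W^2\varepsilon^2\ \ge\ \varepsilon^2.$$

*Case 2: the three parts are consistent, but their digits are not all the same.* Again $m$ is not consistent. Corresponding digits differ by at most $2W<B$, so different digit strings give different residuals. Two of the $\rho_j$ therefore differ by a nonzero multiple of $\varepsilon_{i-1}=100W\varepsilon$.

Since $|\mu_jg_j/2|\le3.5W\varepsilon$, two of the numbers $\rho_j+\mu_jg_j/2$ differ by at least $93W\varepsilon$. The sum of their squares is then at least $93^2W^2\varepsilon^2/2$, and

$$F_i\ \ge\ \Big(\frac{93^2}{6}-14\Big)W^2\varepsilon^2\ \ge\ \varepsilon^2.$$

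*Case 3: the three parts are consistent with the same digits.* Let $\rho'$ be their common residual, and put $g=g_0$. Then $g_1=g+c$ and $g_2=g+c-c'$, so that

$$\frac13\sum_{j=0}^2\mu_jg_j=\mu g-\varepsilon(c+c').$$

Put $U=\rho'-\varepsilon c$ and $U'=\rho'-\varepsilon c'$. Substituting (a) into (11) gives

$$F_i=\tfrac12U^2+\tfrac12U'^2+\mu gU.$$

If $c=c'$, then $m$ is consistent with last digit $c$, and $U=U'=\rho$. This proves (a).

If $c\ne c'$, then $m$ is not consistent and $|U-U'|\ge\varepsilon$. Since $|\mu g|\le0.07\varepsilon$,

$$F_i=\tfrac12(U+\mu g)^2+\tfrac12U'^2-\tfrac12(\mu g)^2\ \ge\ \tfrac14(0.93\varepsilon)^2-\tfrac12(0.07\varepsilon)^2\ >\ \frac{\varepsilon^2}{5}.$$

This proves (b). □
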